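# How Sharp Are Two-Point Lower Bounds for Adaptation over Nested Convex Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive estimation of a linear functional under $\ell^r$ risk ($1\le r<\infty$) is studied for arbitrary nested families of convex classes. The best lower bound obtainable from two parameter points is compared with the true cost of adaptation. In the white noise model they agree within an absolute constant, and their ratio tends to one when the cost diverges uniformly over the classes. This gives exact constants for pointwise adaptation over convex Besov balls with fixed $p,q,M$. For independent observations whose common density is affine in the parameter, the ratio is at most of order $\log\min(N,\log\log\Lambda)$, where $N$ is the number of classes and $\Lambda$ is the ratio of the extreme target risks. This order is attained for each fixed $r$. In particular, there are nested convex classes of densities, depending on the sample size $n$, such that pointwise adaptation over any fixed number of them costs a constant, while adaptation over all of them costs a factor of exact order $\log\log\log n$.

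*Key words and phrases:* Adaptive estimation, Besov spaces, constrained risk inequality, density estimation, exact constant, Hellinger integral, modulus of continuity, white noise model.

## 1. Introduction

Lower bounds on the cost of adaptation usually rest on two parameter points: an estimator that is very accurate at one must be inaccurate at the other. The argument goes back to Lepski (1990), and Brown and Low (1996) cast it as a constrained risk inequality. Cai (2003) extended the inequality to $\ell^r$ risk and derived from it the minimax lower bound, the penalty for superefficiency and the cost of adaptation for pointwise estimation over Besov classes. Duchi and Ruan (2018) treat more general losses.

Cai's inequality is stated for an arbitrary experiment, and its sharpness is checked in one problem by constructing a wavelet estimator. In this paper we determine by how much any two-point bound can fall short.

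For a single convex class the answer is a constant. See Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). For adaptation the closest work is Cai and Low (2005). In white noise and under squared error, they show that a between-class modulus gives the cost of adaptation for two convex classes up to constants. They also treat finite collections and, under regularity conditions, infinite nested ones. Exact constants for Hölder, Sobolev and related scales are due to Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). Two points are known to be insufficient for nonconvex unions of many classes, even without adaptation; see Cai and Low (2004), and Juditsky and Nemirovski (2020) for upper bounds. That obstruction does not apply to nested convex classes, whose union is convex.

We allow any nested family of convex classes and any target risks. In white noise we show that the two-point bound can be improved by at most an absolute constant, and that it is asymptotically exact when the cost of adaptation is uniformly large. No regularity of the moduli is needed.

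For independent sampling the conclusion is different. We construct a density estimation problem in which every lower bound using a fixed number of parameter points misses a factor $\log\log\log n$. We also prove that no larger factor can be missed when the densities are affine in the parameter and the target risks are within a factor $n$ of one another.

Section 2 gives the definitions. Sections 3 and 4 treat the two models, Section 5 states the risk inequalities, and Section 6 contains the proofs.

## 2. Risk Profiles and Moduli

Let $\Theta$ be a convex set, $T:\Theta\to\mathbb R$ an affine functional, and $P_\theta$ the law of the data. Fix $1\le r<\infty$ and write $\|X\|_\theta=(E_\theta|X|^r)^{1/r}$. We call $\|\delta-T\theta\|_\theta$ the *root risk* of the estimator $\delta$.

A *profile* is a function $R:\Theta\to(0,\infty)$ whose level sets
$$\Theta(\rho)=\{\theta:R(\theta)\le\rho\}$$
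are convex. Nested convex classes with target root risks define a profile, by giving each $\theta$ the infimum of the targets of the classes containing it. Superefficiency at a point is the case where the smallest class is a singleton. For $S\subset\Theta$ put
$$a(R;S)=\inf_\delta\sup_{\theta\in S}\frac{\|\delta-T\theta\|_\theta}{R(\theta)},\qquad a(R)=a(R;\Theta),\qquad a_\ell(R)=\sup_{|S|\le\ell}a(R;S).$$
Thus $a(R)$ is the factor by which the targets must be multiplied. No argument involving only $\ell$ parameter points can prove a lower bound exceeding $a_\ell(R)$.

We consider two models.

* In the *white noise model*, $\Theta\subset L^2[0,1]$ and we observe $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$ with $f\in\Theta$.
* In the *density model*, we observe $n$ independent variables with density $p_\theta$ relative to a $\sigma$-finite measure, and $\theta\mapsto p_\theta$ is affine. This includes deconvolution and mixture models.

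Let $A_\lambda(\theta,\theta')=\int (dP_\theta)^{1-\lambda}(dP_{\theta'})^\lambda$. For $0<\rho'\le\rho$ write $L=\log(\rho/\rho')$, and define
$$\kappa_H(R)=\sup\Big\{\frac{|T\theta-T\theta'|}{\rho}:\ \rho'\le\rho,\ \theta\in\Theta(\rho),\ \theta'\in\Theta(\rho'),\ A_{1/(2+L)}(\theta,\theta')\ge e^{-r/2}\Big\}.\tag{1}$$
The use of an order $\lambda$ reciprocal to a logarithm follows the treatment of simple hypothesis testing in Pensia, Jog and Loh (2024).

In white noise we also use a version of the between-class modulus of Cai and Low (2005):
$$\kappa(R)=\sup\Big\{\frac{|Tf-Tg|}{\rho}:\ \rho'\le\rho,\ f\in\Theta(\rho),\ g\in\Theta(\rho'),\ n\|f-g\|_2^2\le r\max(1,2L)\Big\}.\tag{2}$$
Let $\kappa_0(R)$ be the same supremum restricted to $\rho'=\rho$. Replacing $R$ by $cR$ divides each of $a,a_\ell,\kappa_H,\kappa,\kappa_0$ by $c$. We exclude the trivial case of constant $T$.

## 3. Adaptation in the White Noise Model

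### 3.1. General profiles

**Theorem 1.** *Let $R$ be a profile in the white noise model. If $\kappa(R)=\infty$, then $a_2(R)=\infty$. Otherwise put $\mu=\kappa_0(R)/\kappa(R)\in(0,1]$ and $\eta=\mu\sqrt{\log(e/\mu)}\in(0,1]$. Then, for an absolute constant $C$,*
$$\frac{\kappa(R)}{1+C\eta}\le a_2(R)\le a(R)\le(1+C\eta)\,\kappa(R).\tag{3}$$

Targets that can be met on every pair of points, by estimators depending on the pair, can therefore be met everywhere by one estimator, up to the factor $(1+C\eta)^2$.

**Remark.** Applied to a constant profile, the theorem shows that $\sup\{|Tf-Tg|:f,g\in\Theta(\rho),\ n\|f-g\|_2^2\le r\}$ has the order of the minimax root risk over $\Theta(\rho)$. So $\mu\to0$ means that the attainable targets $a(R)\rho$ are uniformly large compared with the minimax root risks. In that case $a(R)/a_2(R)\to1$.

### 3.2. Besov classes

Take a compactly supported $K$-regular orthonormal wavelet basis of $L^2[0,1]$, as in Cai (2003). Denote the scaling and wavelet coefficients of $f$ by $\xi$ and $w_{j\cdot}$. Fix $1\le p,q\le\infty$ and $M>0$, and let $B^\alpha$ be the ball
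$$\|\xi\|_{\ell^p}+\Big\|\big(2^{j(\alpha+1/2-1/p)}\|w_{j\cdot}\|_{\ell^p}\big)_{j\ge j_0}\Big\|_{\ell^q}\le M.$$
Let $Tf=f^{(m)}(t_0)$ with $t_0\in(0,1)$, and suppose $m+1/p<\alpha_0<\alpha_1<K$. With $\nu=\alpha-1/p$, set
$$\gamma(\alpha)=\frac{\nu-m}{1+2\nu},\qquad \omega_\alpha(\epsilon)=\sup\{|Tf|:f\in B^\alpha,\ \|f\|_2\le\epsilon\}.$$
Fix $\gamma^*\ge\gamma(\alpha_1)$ and put
$$n\epsilon_\alpha^2=2r(\gamma^*-\gamma(\alpha))\log n+\sqrt{\log n},\qquad\psi_\alpha=\omega_\alpha(\epsilon_\alpha).$$

**Corollary 1.** (i) *There are estimators with root risk $O(n^{-\gamma^*})$ at $f=0$ and maximum root risk at most $(1+o(1))\psi_\alpha$ over $B^\alpha$, uniformly in $\alpha\in[\alpha_0,\alpha_1]$.*

(ii) *Any estimators with root risk at most $n^{-\gamma^*+o(1)}$ at $f=0$ have maximum root risk at least $(1-o(1))\psi_\alpha$ over $B^\alpha$, for each $\alpha\in[\alpha_0,\alpha_1]$ with $\gamma(\alpha)<\gamma^*$.*

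With $\gamma^*=\gamma(\alpha_1)$, part (ii) covers every estimator that is rate optimal up to logarithms over $B^{\alpha_1}$. The corollary thus supplies, for this scale and $\alpha<\alpha_1$, the exact constants for the adaptive rates in Theorems 5 and 6 of Cai (2003). They have the form familiar from the Hölder and Sobolev cases.

## 4. Adaptation in the Density Model

### 4.1. How much two points can miss

Let $N$ be the number of values of $R$, and let $\Lambda=\sup R/\inf R$. Let $\Gamma$ be the least constant such that $p_\theta\le\Gamma p_{\theta'}$ almost everywhere for all $\theta,\theta'$. Each of these may be infinite. Put
$$Q=\min\big\{N,\ 1+\log_2(2+\log\min(\Lambda,\Gamma))\big\}.$$

**Theorem 2.** (Upper Bound) *For every profile in the density model, $\kappa_H(R)\le110\,a_2(R)$. Moreover, for an absolute constant $C$,*
$$a_\ell(R)\le C\Big(1+\frac{\log\ell}{r}\Big)\kappa_H(R),\qquad a(R)\le C\Big(1+\frac{\log Q}{r}\Big)\kappa_H(R).\tag{4}$$

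Hence $a_2(R)\asymp\kappa_H(R)$ always. The modulus (1) determines the cost of adaptation for a bounded number of classes. It does so for any number of classes if the likelihood ratio of a single observation is bounded.

### 4.2. When two points are not enough

The factor $\log Q$ in (4) cannot be removed.

**Theorem 3.** (Lower Bound) *There is an absolute constant $J_0$ with the following property. Let $r\ge1$, $J\ge J_0$, $n\ge J^2$, and $Tf=f(t_0)$ with $t_0\in(0,1)$. There are convex classes $\mathcal F_0\supset\dots\supset\mathcal F_J$ of $C^\infty$ densities on $[0,1]$ and numbers $\rho_0>\dots>\rho_J$, with*
$$\rho_0/\rho_J=\exp(J^{2J}),\qquad\Gamma\le J\exp(2rJ^{2J}),$$
*such that the following hold, with $c_r,C_r>0$ depending only on $r$.*

(i) *The minimax root risk over $\mathcal F_j$ lies between $c_r\rho_j$ and $C_r\rho_j$.*

(ii) *For any $\ell$ of the classes, one estimator has root risk at most $C_r(1+\log\ell)\rho_j$ over each chosen $\mathcal F_j$.*

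(iii) *Every estimator has maximum root risk at least $\rho_j(\log J)/32$ over some $\mathcal F_j$.*

By (i), the targets are the minimax risks up to constants. By (ii) and (iii), the cost of adaptation over the whole family is of exact order $\log J$.

**Corollary 2.** *Fix $r\ge1$ and $\ell\ge2$.*

(i) *Consider all sample sizes, density models and profiles with $a_\ell(R)<\infty$ that obey given upper bounds on $N,\Lambda,\Gamma$. If the value of $Q$ computed from these bounds is large, the supremum of $a(R)/a_\ell(R)$ is of exact order $\log Q$.*

(ii) *At sample size $n$, with the bound $\Lambda\le n$ and no bound on $N$ or $\Gamma$, the supremum is of exact order $\log\log\log n$.*

**Remark.** The classes in Theorem 3 depend on $n$ and are not Besov balls. Each class can be excluded with the required confidence only by observing a rare event of its own. Before reporting a large value, an estimator must see all $J$ events, and collecting them costs a factor $\log J$. The events cannot substitute for one another when the logarithms of the required error probabilities grow geometrically fast. This accounts for the other two logarithms.

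## 5. Constrained Risk Inequalities

The first two inequalities below involve two points. The third involves many, and for $J=r=1$ it is essentially Lemma 2(ii) of Cai (2003).

**Theorem 4.** (i) *In any experiment, suppose $\|\delta-T\theta\|_\theta\le\epsilon_1$ and $\|\delta-T\theta'\|_{\theta'}\le\epsilon_0$, where $0<\epsilon_0\le\epsilon_1$. If $A_\lambda(\theta,\theta')\ge e^{-r/2}$ for $\lambda=1/(2+\log(\epsilon_1/\epsilon_0))$, then $|T\theta-T\theta'|\le2e^4\epsilon_1$.*

(ii) *In white noise, suppose $\|\delta-Tf\|_f\le\epsilon_1$ and $\|\delta-Tg\|_g\le\epsilon_0$, where $0<\epsilon_0\le\epsilon_1$. If $|Tf-Tg|\ge(1+2\tau)\epsilon_1$ for some $\tau\in(0,1]$, then*
$$\sqrt{2r\log(\epsilon_1/\epsilon_0)}\le\sqrt n\,\|f-g\|_2+2\sqrt{2r\log(2/\tau)}.\tag{5}$$

(iii) *In any experiment, suppose $|T\theta_*-T\theta_j|\ge\Delta>0$ for $j=1,\dots,J$. Let $E_j$ be events such that $P_{\theta_*}(A\cap E_j)\le I_jP_{\theta_j}(A)$ for all events $A$. Then every $\delta$ satisfies*
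$$\|\delta-T\theta_*\|_{\theta_*}^r+\sum_{j=1}^J I_j\|\delta-T\theta_j\|_{\theta_j}^r\ \ge\ (\Delta/2)^r\,P_{\theta_*}\Big(\bigcup_jE_j\Big).\tag{6}$$

## 6. Proofs

We prove Theorems 4, 1, 2 and 3, and then the corollaries. The letter $C$ denotes absolute constants, except in the proof of Corollary 1, where it may depend on the fixed parameters.

### 6.1. Preparatory results

The first lemma is a standard result on testing convex hypotheses; see Le Cam (1986, Chapter 16).

**Lemma 1.** *Let $\mathcal C,\mathcal D\subset\Theta$ be convex.*

(i) *In white noise, suppose $\sqrt n\|f-g\|_2\ge s+s'$ on $\mathcal C\times\mathcal D$, with $s,s'>0$. Then some test has error probabilities at most $e^{-s^2/2}$ on $\mathcal C$ and $e^{-s'^2/2}$ on $\mathcal D$.*

(ii) *In the density model, suppose $A_\lambda\le e^{-2x}$ on $\mathcal C\times\mathcal D$, with $x>0$ and $0<\lambda<1$. Then some nonrandomized test has error probabilities at most $2e^{-x}$ on $\mathcal C$ and $2e^{-x/\lambda}$ on $\mathcal D$.*

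**Proof.** We may assume both sets are nonempty.

(i) Projecting the origin on the closure of $\mathcal C-\mathcal D$ gives a unit vector $v$ with $\sqrt n\langle v,f-g\rangle\ge s+s'$ on $\mathcal C\times\mathcal D$. Threshold $\sqrt n\int v\,dY$ at $\inf_{\mathcal C}\sqrt n\langle v,f\rangle-s$.

(ii) Let $P$ and $P'$ be finite mixtures of the laws indexed by $\mathcal C$ and by $\mathcal D$. Under $P$, the conditional density of an observation given the earlier ones is $p_\theta$, where $\theta\in\mathcal C$ is the posterior mean. The same holds for $P'$ and $\mathcal D$. Integrating out the observations from last to first gives $\int(dP)^{1-\lambda}(dP')^\lambda\le e^{-2x}$. Therefore
$$\int\min(e^xdP,\ e^{x/\lambda}dP')\le e^{(1-\lambda)x+x-2x}\le1.$$
The randomized tests form a weak-star compact convex set. The minimax theorem then gives one test $\phi$ with $e^xP\phi+e^{x/\lambda}P'(1-\phi)\le1$ for all such $P,P'$. Replacing $\phi$ by $I(\phi>1/2)$ at most doubles both errors. ∎

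The next lemma combines tests into an estimator. It adapts the tournament construction of Le Cam and Birgé (see Birgé (2006)) to candidates of different precisions. One test is used against a whole group of more precise candidates, which is what makes (4) sharp.

Fix $0<\eta\le1$, an integer $l_0\ge2$, and a map $\pi$ of the nonnegative integers into themselves with $\pi(d)\le d$. For $k\in\mathbb Z$ put $\sigma_k=e^{\eta k}$ and $h_k=\eta\sigma_k$. Let $k(\theta)$ be the least $k$ with $R(\theta)\le\sigma_k$.

**Lemma 2.** *Suppose that for all $k\in\mathbb Z$, $x\in h_k\mathbb Z$, $\varsigma=\pm1$, integers $l\ge l_0$, and $j$ in the range of $\pi$, there is a test between*
$$\mathcal C=\{\theta\in\Theta(\sigma_k):|T\theta-x|\le h_k/2\},\qquad\mathcal D=\{\theta\in\Theta(\sigma_{k-j}):\varsigma(T\theta-x)\ge(l-\tfrac12)h_k\}$$
*with error probabilities at most $\beta(j,l)$ on $\mathcal C$ and $\beta'(j,l)$ on $\mathcal D$. Let $S\subset\Theta$. Then there is an estimator $\delta$ such that, for all $\theta\in S$, $k=k(\theta)$ and integers $l_1\ge l_0$,*
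$$\|\delta-T\theta\|_\theta\le h_k\big(\tfrac12+l_1+S_1^{1/r}+S_2^{1/r}\big),\tag{7}$$
*where*
$$S_1=2\sum_{j\in G_k}\sum_{l\ge l_1}(l+1)^r\beta(j,l),\qquad S_2=2\sum_{d\ge0}\sum_{l\ge l_0}(l+1)^re^{r\eta d}\beta'(\pi(d),l),$$
*and $G_k=\{\pi(k-k'):k'\in k(S),\ k'\le k\}$.*

**Proof.** A candidate is a pair $c=(k,x)$ with $k\in k(S)$ and $x\in h_k\mathbb Z$. Order the candidates lexicographically. Suppose $c'=(k',x')<c$ and $l=\lfloor|x'-x|/h_k\rfloor\ge l_0$. Apply the test indexed by $k$, $x$, $\operatorname{sgn}(x'-x)$, $l$ and $\pi(k-k')$. Say that $c$ defeats $c'$ if the test chooses $\mathcal C$, and that $c'$ defeats $c$ otherwise. Put
$$s_c=\max\big(l_0h_k,\ \sup\{|x-x'|:c'\text{ defeats }c\}\big).$$
Any two candidates satisfy $|x-x'|\le\max(s_c,s_{c'})$. Hence $\delta=\sup_c(x-s_c)$ satisfies $|\delta-x|\le s_c$ for every $c$. If all $s_c$ are infinite, put $\delta=0$. The estimator is measurable because there are countably many candidates.

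Given $\theta\in S$, choose $c=(k(\theta),x)$ with $|T\theta-x|\le h_k/2$. There are two ways for $c$ to be defeated.

If $c'<c$ defeats $c$, then $|x-x'|<(l+1)h_k$ and a test with $\theta\in\mathcal C$ has erred. This test is determined by $\varsigma$, $l$ and $j\in G_k$. Defeats with $l<l_1$ contribute at most $l_1h_k$ to $s_c$.

If $c'=(k+d,x')>c$ defeats $c$, then $|x-x'|<(l+1)e^{\eta d}h_k$. In the test used we have $\theta\in\mathcal D$, because $k+d-\pi(d)\ge k$ and $h_k\le h_{k+d}$. So this test has erred. For each $(d,l)$ there are at most two such $x'$.

Thus $s_c\le h_k(l_1+W_1+W_2)$, where $W_1$ and $W_2$ are the largest distances, in units of $h_k$, among defeats of the first kind with $l\ge l_1$ and among defeats of the second kind. Bounding suprema by sums over tests gives $E_\theta W_i^r\le S_i$, and (7) follows. ∎

The sets $\mathcal C$ and $\mathcal D$ in Lemma 2 are convex, and
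$$|T\theta-T\theta'|\ge(l-1)\eta\sigma_k\quad\text{on }\mathcal C\times\mathcal D.\tag{8}$$

### 6.2. Proofs of the main results

**Proof of Theorem 4.** (i) Suppose $\Delta=|T\theta-T\theta'|>2e^4\epsilon_1$, and let $E=\{|\delta-T\theta'|\ge\Delta/2\}$. By Markov's inequality, $P_{\theta'}(E)\le e^{-r/\lambda}$ and $P_\theta(E^c)\le e^{-4r}$. Hölder's inequality and $\lambda\le1/2$ give
$$A_\lambda(\theta,\theta')\le P_{\theta'}(E)^\lambda+P_\theta(E^c)^{1-\lambda}\le e^{-r}+e^{-2r}<e^{-r/2},$$
a contradiction.

(ii) Let $d=\sqrt n\|f-g\|_2>0$. For any event $E$ and $z>1$, Hölder's inequality gives $P_f(E)\le P_g(E)^{1-1/z}e^{(z-1)d^2/2}$. If $P_g(E)=e^{-u^2/2}$ with $u>d$, the choice $z=u/d$ yields $P_f(E)\le e^{-(u-d)^2/2}$. So for every event of positive probability,
$$\sqrt{-2\log P_g(E)}\le d+\sqrt{-2\log P_f(E)}.$$
Take $E=\{|\delta-Tg|>\tau\epsilon_1\}$. Markov's inequality gives $P_g(E)\le(\epsilon_0/(\tau\epsilon_1))^r$ and $P_f(E)\ge1-(1+\tau)^{-r}\ge\tau/2$. Subadditivity of the square root now gives (5).

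(iii) Let $A=\{|\delta-T\theta_*|<\Delta/2\}$. Then
$$P_{\theta_*}\Big(\bigcup_jE_j\Big)\le P_{\theta_*}(A^c)+\sum_jI_jP_{\theta_j}(A).$$
On $A$ we have $|\delta-T\theta_j|\ge\Delta/2$. Apply Markov's inequality to each term. ∎

**Proof of Theorem 1.** In white noise, $A_\lambda(f,g)=\exp(-\lambda(1-\lambda)n\|f-g\|_2^2/2)$. If $(f,g)$ is admissible in (2), then $((f+g)/2,g)$ is admissible in (1). Apply Theorem 4(i) with $\epsilon_1=a\rho$ and $\epsilon_0=a\rho'$, for any $a>a_2(R)$. This gives
$$\kappa(R)\le2\kappa_H(R)\le4e^4a_2(R).\tag{9}$$
This settles the case $\kappa(R)=\infty$. Since $T$ is not constant, short segments show that $\kappa_0(R)>0$. We may therefore normalize so that $\kappa(R)=1$.

Let $f\in\Theta(\rho)$, $g\in\Theta(\rho')$ with $\rho'\le\rho$, and write $\Delta=|Tf-Tg|$ and $d=\sqrt n\|f-g\|_2$. The points $f_s=g+s(f-g)$, $0\le s\le1$, lie in $\Theta(\rho)$. Apply the definitions of $\kappa$ and $\kappa_0$ to $(f_s,g)$, and let $s$ decrease to $\rho/\Delta$ and to $\mu\rho/\Delta$, respectively. We get
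$$d\ge\frac\Delta\rho\sqrt{2rL}\quad\text{if }\Delta>\rho,\qquad d\ge\frac\Delta\rho\,\frac{\sqrt r}\mu\quad\text{if }\Delta>\mu\rho.\tag{10}$$
Since $\eta\ge\mu$, we also have
$$\eta^2/\mu^2\ge\log(e/\eta).\tag{11}$$

*Lower bound.* By (9) we may assume $\eta\le1/12$. Choose a configuration admissible in (2) with $\Delta\ge\rho/(1+\eta)$. By (10), $d\ge\sqrt r/(2\mu)>\sqrt r$. Admissibility then forces
$$D:=\sqrt{2rL}\ge d\ge\sqrt r/(2\mu).$$
By (11), $2\sqrt{2r\log(2/\eta)}\le2\sqrt2\,\eta\sqrt r/\mu<6\eta D$. Take $s=1-6\eta$ and $a>a_2(R)$. For the pair $(f_s,g)$, with $\epsilon_1=a\rho$, $\epsilon_0=a\rho'$ and $\tau=\eta$, inequality (5) fails. Hence $s\Delta<(1+2\eta)a\rho$, and
$$a_2(R)\ge\frac{1-6\eta}{(1+\eta)(1+2\eta)}\ge\frac1{1+C\eta}.$$

*Upper bound.* Use Lemma 2 with this $\eta$, $S=\Theta$, $\pi$ the identity, and $l_0=l_1=\lceil1/\eta\rceil+17$. Write $l=\lceil1/\eta\rceil+1+i$ with $i\ge16$, and put
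$$H=\max\big(\sqrt{2r\eta j},\ \sqrt r/\mu\big),\qquad w=i\eta H/2.$$
By (8) and (10), $d\ge(1+i\eta)H\ge\sqrt{2r\eta j}+2w$ on $\mathcal C\times\mathcal D$. Lemma 1(i), with $s=w$ and $s'=\sqrt{2r\eta j}+w$, allows
$$\beta(j,l)=e^{-w^2/2},\qquad\beta'(j,l)=e^{-r\eta j}e^{-w^2/2}.$$
By (11) and $i\ge16$,
$$\frac{w^2}2\ge\frac{i^2}{16}\big(2r\eta^3j+r\log(e/\eta)\big)\ge r\eta^3j+ri\log(e/\eta).$$
Also $l+1\le(i+4)/\eta$. Since the $\ell^r$ norm is at most the $\ell^1$ norm,
$$S_1^{1/r}+S_2^{1/r}\le4\sum_{j\ge0}e^{-\eta^3j}\sum_{i\ge16}\frac{i+4}\eta\Big(\frac\eta e\Big)^i\le C.$$
Now (7) bounds the root risk at $f$ by $(1+C\eta)\sigma_{k(f)}\le(1+C\eta)e^\eta R(f)$. This proves (3). ∎

**Proof of Theorem 2.** The first assertion follows from Theorem 4(i), because $2e^4<110$. For (4) we may normalize so that $\kappa_H(R)\le1$. Use Lemma 2 with
$$\eta=1,\qquad l_0=241,\qquad\pi(d)=2^{\lfloor\log_2(d+1)\rfloor}-1.$$

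*Separation of the hypotheses.* Take $(\theta,\theta')\in\mathcal C\times\mathcal D$ and $\lambda=1/(2+j)$. Write $b_\lambda=A_\lambda^{1/n}$ for the Hellinger integral of one observation, and let $\theta_s=\theta'+s(\theta-\theta')\in\Theta(\sigma_k)$. By concavity,
$$b_\lambda(\theta_s,\theta')\ge s\,b_\lambda(\theta,\theta')+1-s\ge b_\lambda(\theta,\theta')^s.$$
If $1/(l-1)<s\le1$, then (1) and (8) imply $A_\lambda(\theta_s,\theta')<e^{-r/2}$. Hence
$$-\log A_\lambda(\theta,\theta')\ge r(l-1)/2.\tag{12}$$

Put $\lambda'=1/(2+\min(j,\log\Gamma))$, $v_j=\lambda'/\lambda\ge1$ and $y=r(l-1)/60$. We claim that
$$A_{\lambda'}(\theta,\theta')\le e^{-2yv_j}.\tag{13}$$
This follows from (12) if $j\le\log\Gamma$. Otherwise $\Gamma<\infty$, and
$$1-b_\lambda=\int p_\theta\,\varphi_\lambda(p_{\theta'}/p_\theta),\qquad\varphi_\lambda(z)=1-\lambda+\lambda z-z^\lambda.$$
Both $\varphi_\lambda$ and its derivative vanish at $1$, and $\varphi_\lambda''(z)=\lambda(1-\lambda)z^{\lambda-2}$. On $[1/\Gamma,\Gamma]$ we have $z^{\lambda-\lambda'}\le e$, so $\varphi_\lambda\le(2e/v_j)\varphi_{\lambda'}$ there. Also $b_\lambda\ge\Gamma^{-\lambda}\ge1/e$. Therefore
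$$-\log b_\lambda\le e(1-b_\lambda)\le\frac{2e^2}{v_j}(1-b_{\lambda'})\le\frac{15}{v_j}(-\log b_{\lambda'}),$$
and (13) follows from (12).

*Summing the errors.* By (13) and Lemma 1(ii) we may take
$$\beta(j,l)=2e^{-yv_j}\le2e^{-y}e^{1-v_j},\qquad\beta'(j,l)=2e^{-y(2+j)}.$$
We have $y\ge4r$ and $2+\pi(d)\ge1+d/2$. Thus $e^{rd}\beta'(\pi(d),l)\le2e^{-y}e^{-rd}$, which gives $S_2^{1/r}\le C$.

For $S_1$, put $V=\sum_{j\in G_k}e^{1-v_j}$. Then $1\le V\le|G_k|$, and
$$S_1^{1/r}\le(4V)^{1/r}\sum_{l\ge l_1}(l+1)e^{-(l-1)/60}\le CV^{1/r}e^{-l_1/120}.$$
Choose $l_1=l_0+\lceil120r^{-1}\log V\rceil$. Then (7) gives
$$\|\delta-T\theta\|_\theta\le C(1+r^{-1}\log V)R(\theta),\qquad\theta\in S.$$

If $|S|\le\ell$ then $V\le\ell$, which proves the first bound in (4). Now let $S=\Theta$. Clearly $|G_k|\le N$. Since $k-k'<1+\log\Lambda$, we also have $|G_k|\le1+\log_2(2+\log\Lambda)$. Finally, each $j\in G_k$ has the form $2^i-1$, and then $v_j\ge2^i/(2+\log\Gamma)$. The indices with $2^i>2+\log\Gamma$ contribute at most $\sum_{s\ge0}e^{1-2^s}<2$ to $V$. There are at most $1+\log_2(2+\log\Gamma)$ other indices. Hence $V\le3Q$, and the second bound follows. ∎

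**Proof of Theorem 3.** *The classes.* Put $b=(\log J)/4$, $L_0=0$, and $L_j=J^{2j}$ for $1\le j\le J$. Let $\rho_j=e^{-L_j}$. Take $J_0$ large enough that $b\ge1$. Let $\Theta_0$ consist of the vectors $\theta=(t,u_1,\dots,u_J)$ with
$$0\le t\le b+1,\qquad\max(\rho_i^{2r},\,t-1)\le u_i\le b\quad(1\le i\le J).$$
For $j\ge1$ put
$$\Theta_j=\{\theta\in\Theta_0:\ t\le\rho_j,\ \ u_i=\rho_i^{2r}\text{ for }i\le j\}.$$
These sets are convex and nested.

Choose $C^\infty$ densities $g_+,g_-,g_1,\dots,g_J$ on $[0,1]$ with disjoint supports and $g_+(t_0)>0$. Let $f_\theta$ be their mixture with weights
$$w_+=\frac12\Big(1+\frac t{\sqrt n}\Big),\qquad w_i=\frac{u_i}n,\qquad w_-=1-w_+-\sum_{i=1}^Jw_i.$$
Put $\mathcal F_j=\{f_\theta:\theta\in\Theta_j\}$. Since $n\ge J^2$, we have $w_\pm\in[1/4,3/4]$ for large $J$. The bound on $\Gamma$ follows.

The value $f_\theta(t_0)$ is an affine function of $t$ with slope $g_+(t_0)/(2\sqrt n)$. It therefore suffices to prove (i)–(iii) for estimating $t$, and then multiply every $\rho_j$ by this slope.

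Let $Z_+,Z_-,Z_1,\dots,Z_J$ count the observations in the supports. The estimator $\hat t=(2Z_+-n)/\sqrt n$ is unbiased with variance at most one. By Hoeffding's inequality, $(E|\hat t-t|^{2r})^{1/(2r)}\le C_r$.

*Part* (i). The upper bound is attained by $\hat t$ for $j=0$ and by the estimator $0$ for $j\ge1$. For the lower bound, compare $t=0$ with $t=\rho_j$, taking $u_i=\rho_i^{2r}$ for all $i$. Both points are in $\Theta_j$. Their $\chi^2$ divergence is at most $2/n$ for one observation, hence at most $e^2-1$ for the sample. Le Cam's two-point bound gives the claim.

*Part* (ii). Let $I$ be the set of positive indices of the chosen classes. Let $\delta=\hat t$ if $Z_j\ge1$ for all $j\in I$, and $\delta=0$ otherwise. If $j\in I$ and $\theta\in\Theta_j$, then $P_\theta(Z_j\ge1)\le\rho_j^{2r}$. The Cauchy–Schwarz inequality gives
$$\|\delta-t\|_\theta\le t+(E_\theta|\hat t|^{2r})^{1/(2r)}\rho_j\le C_r\rho_j.$$
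For any $\theta\in\Theta_0$ we have $P_\theta(Z_j=0)\le e^{-u_j}\le e^{1-t}$. Therefore
$$\|\delta-t\|_\theta\le C_r+t\min(1,\ell e^{1-t})^{1/r}\le C_r+1+r+\log\ell.$$

*Part* (iii). We apply (6) with $\Delta=b+1$ to the points
$$\theta_*=(b+1,b,\dots,b)\in\Theta_0,\qquad\theta_j=(0,\rho_1^{2r},\dots,\rho_j^{2r},b,\dots,b)\in\Theta_j.$$
Let $Z=\sum_{i=1}^JZ_i$, and define
$$G=\{Z\le8bJ,\ \hat t\le b+4\},\qquad E_j=G\cap\{Z_j=0\}.$$

Under $\theta_*$, the Markov and Chebyshev inequalities give $P(G^c)\le1/8+1/9<1/4$. Let $U$ be the number of $j\in\{1,\dots,J\}$ with $Z_j=0$. Then
$$EU=J(1-b/n)^n\ge Je^{-2b}=\sqrt J.$$
The events $\{Z_j=0\}$ are negatively correlated, because $1-2b/n\le(1-b/n)^2$. Hence $\operatorname{Var}U\le EU$ and $P(U=0)\le J^{-1/2}\le1/4$. It follows that
$$P_{\theta_*}\Big(\bigcup_jE_j\Big)\ge\frac12.\tag{14}$$

Next we bound $dP_{\theta_*}/dP_{\theta_j}$ on $E_j$. The ratio of the weights $w_+$ is $1+\Delta/\sqrt n$, and the ratio of the weights $w_-$ is at most $1-\Delta/\sqrt n$. These two supports contribute to the log likelihood ratio at most
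$$\frac{\Delta(Z_+-Z_-)}{\sqrt n}=\Delta\Big(\hat t+\frac Z{\sqrt n}\Big)\le(b+1)(9b+4).$$
Each observation in a support $i<j$ contributes at most $\log b+2rL_{j-1}$. Support $j$ contains no observation, and the weights agree for $i>j$. So we may take
$$\log I_j=(b+1)(9b+4)+8bJ(\log b+2rL_{j-1}).$$
Choose $J_0$ so that for $J\ge J_0$,
$$(b+1)(9b+4)+8bJ\log b+J\le J^2/2\qquad\text{and}\qquad32b\le J.$$
Then $\log I_j\le rL_j-j$, and therefore $\sum_jI_j\rho_j^r\le1$.

Suppose $\delta$ has root risk at most $a\rho_j$ over every $\Theta_j$. By (6) and (14), $2a^r\ge(\Delta/2)^r/2$. Thus $a\ge\Delta/8\ge(\log J)/32$. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 2 and $a_\ell\ge a_2$. For the lower bounds, use Theorem 3 with $R(f)=\min\{\rho_j:f\in\mathcal F_j\}$. It gives
$$\frac{a(R)}{a_\ell(R)}\ge\frac{\log J}{32\,C_r(1+\log\ell)}.$$
For (i), take the largest $J$ with $J+1\le N$ and $J\exp(2rJ^{2J})\le\min(\Lambda,\Gamma)$. Then $\log J\asymp\log Q$. For (ii), take the largest $J$ with $\exp(J^{2J})\le n$. Then $n\ge J^2$ and $\log J\asymp\log\log\log n$. ∎

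**Proof of Corollary 1.** The balls $B^\alpha$ are nested, convex and symmetric, so $\omega_\alpha(c\epsilon)\le c\,\omega_\alpha(\epsilon)$ for $c\ge1$. Uniformly in $\alpha\in[\alpha_0,\alpha_1]$ and $0<\epsilon\le1$,
$$\omega_\alpha(\epsilon)\asymp\epsilon^{2\gamma(\alpha)}.\tag{15}$$
Indeed, only boundedly many wavelets per level contribute at $t_0$, which gives the upper bound $C\epsilon+C\sum_j2^{j(m+1/2)}\min(\epsilon,M2^{-j(\nu+1/2)})$. The lower bound comes from a rescaled smooth bump, as in Cai (2003, proof of Theorem 6). The bounds on its norm at $\alpha_0$ and $\alpha_1$ extend uniformly to the interval, because the sequence norm is log-convex in $\alpha$.

By (15), $n^{-\gamma(\alpha)}\le\psi_\alpha\le n^{-\gamma(\alpha)}\log n$ for all $\alpha$ when $n$ is large.

(i) On $\Theta=B^{\alpha_0}$ put $R(0)=n^{-\gamma^*}$, and $R(f)=\inf\{\psi_\alpha:f\in B^\alpha\}$ for $f\ne0$. Each set $\{R<\rho\}$ is a union of nested convex sets, so $R$ is a profile.

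Take $(\rho,\rho',f,g)$ admissible in (2), with $f\ne g$, and put $n\epsilon^2=r\max(1,2L)$. By nestedness there is an $\alpha$ with $f,g\in B^\alpha$ and $\psi_\alpha\le(1+1/n)\rho$. If $g\ne0$, we can also arrange that $g\in B^{\alpha'}$ and $\psi_{\alpha'}\le2\rho'$ for some $\alpha'\ge\alpha$. Let $y=\max(1,\rho/\psi_\alpha)$. Then
$$y\psi_\alpha\le(1+1/n)\rho,\qquad L\le\log y+\log(\psi_\alpha/\rho').$$
Since $\rho'\ge n^{-\gamma^*}$, for large $n$ we get $n\epsilon^2\le n\epsilon_\alpha^2+2r\log y\le y^2n\epsilon_\alpha^2$. Hence
$$\epsilon\le y\epsilon_\alpha,\qquad\omega_\alpha(\epsilon)\le(1+1/n)\rho.\tag{16}$$
If $g=0$, this gives $|Tf-Tg|\le(1+1/n)\rho$. For $g\ne0$ there are two cases, and all remainder terms below are uniform.

*Case 1: $(\alpha'-\alpha)\log n\ge\log\log n$.* Split $f-g$ at a level $j_1$ with $2^{j_1}\asymp n^{1/(2+4\nu_1)}$, where $\nu_1=\alpha_1-1/p$. The coarse part contributes at most $C2^{j_1(m+1/2)}\epsilon=o(y\psi_\alpha)$ to $|T(f-g)|$. The fine part has $L^2$ norm at most $\epsilon$. Its sequence norm of index $\alpha$ is at most $M(1+2^{-j_1(\alpha'-\alpha)})=M(1+o(1))$. By (16), $|Tf-Tg|\le(1+o(1))\rho$.

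*Case 2: $(\alpha'-\alpha)\log n<\log\log n$.* Now $\psi_\alpha/\rho'\le(\log n)^C$, so $n\epsilon^2\le Cy^2\log\log n$. Thus $\epsilon\le y\tau_n\epsilon_\alpha$ with $\tau_n\to0$. Since $(f-g)/2\in B^\alpha$, (15) gives
$$|Tf-Tg|\le2y\,\omega_\alpha(\tau_n\epsilon_\alpha)=o(\rho).$$

Therefore $\kappa(R)\le1+o(1)$. The last display also applies whenever $n\epsilon^2=r$, so $\kappa_0(R)=o(1)$. Since $\eta\le C\sqrt\mu$, Theorem 1 gives
$$a(R)\le\kappa(R)+C\sqrt{\kappa(R)\kappa_0(R)}\le1+o(1).$$

(ii) Suppose that along a subsequence the maximum root risk over $B^\alpha$ is at most $\epsilon_1=(1-4\tau)\psi_\alpha$, for a fixed $\tau\in(0,1/4)$. Choose $f\in B^\alpha$ with
$$\|f\|_2\le(1-\tau)\epsilon_\alpha,\qquad|Tf|\ge(1-2\tau)\psi_\alpha\ge(1+2\tau)\epsilon_1.$$
Apply (5) with $g=0$ and $\epsilon_0=n^{-\gamma^*+o(1)}$. It yields
$$(1-o(1))\sqrt n\,\epsilon_\alpha\le(1-\tau)\sqrt n\,\epsilon_\alpha+O(1),$$
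which is impossible because $\sqrt n\,\epsilon_\alpha\to\infty$. ∎
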